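\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\G{{\mathcal G}}
\def\sB{{\mathsf B}}
\def\sG{{\mathsf G}}
\def\co{\operatorname{co}}
\def\cco{\overline{\operatorname{co}}\,}

\title{Liquidity risk profiles and localized integral criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho$ be the shortfall risk measure of a loss function $\ell$. Under smoothness and growth assumptions, Lacker related the concentration inequality $\rho(\lambda X)\le\gamma(c\lambda)$, $\lambda\ge0$, to tail and moment bounds for the function $\ell\circ\gamma^*$. We give a necessary and sufficient condition, valid for every shape function $\gamma$ and every loss function that is not constant on the negative half-line. Its main part is a moment bound imposed separately on each interval over which $\gamma^*(t)/t$ doubles. For centered losses and two-sided inequalities, and apart from degenerate pairs $(\ell,\gamma)$, we then determine exactly which convex tail and moment bounds imply concentration and which follow from it. In particular, we find all such pairs for which Lacker's equivalence holds. The classification extends to optimized certainty equivalents under a coercivity condition, and the criterion characterizes the corresponding transport inequalities for the distance $W_1$.
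\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to describe the losses whose liquidity risk profile lies below a prescribed curve. Following Lacker \cite{lacker}, the \emph{liquidity risk profile} of a loss $X$ under a convex risk measure $\rho$ is the function $\lambda\mapsto\rho(\lambda X)$, which records the capital required for a position of size $\lambda$. A \emph{concentration inequality} is a bound
\begin{equation}\label{eq:intro}
\rho(\lambda X)\le\gamma(c\lambda),\quad\text{for all }\lambda\ge0,
\end{equation}
where $\gamma$ is a nonnegative, nondecreasing, convex \emph{shape function}. For $\rho(X)=\log\E[e^X]$ and quadratic $\gamma$ this is subgaussianity, which can be read from the tails of $X$ or from a single exponential moment.

The main theorem of \cite{lacker} carries this picture over to the shortfall risk measures
\begin{equation}\label{eq:shortfall}
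\rho(X)=\inf\{r\in\R:\E[\ell(X-r)]\le1\}.
\end{equation}
Write $h=\ell\circ\gamma^*$. In its two-sided form, \cite[Theorem 3.9]{lacker} compares three properties of a family of centered losses, each required to hold uniformly over the family for some $c>0$:
\begin{enumerate}[\quad(i)]
\item the concentration inequality $\rho(\lambda X)\le\gamma(c|\lambda|)$, $\lambda\in\R$;
\item the tail bound $\sup_{t>0}h(ct)P(|X|>t)<\infty$;
\item the moment bound $\E[h(c|X|)]<\infty$.
\end{enumerate}
Property (i) always implies (ii). To pass from (ii) to (iii), the theorem assumes that $h$ lies in a class $\mathcal H$, all of whose members grow faster than any polynomial. To pass from (iii) to (i), it assumes that $(\ell,\gamma)$ lies in a class $\mathrm L\Gamma$, defined by a list of smoothness and growth conditions. The problem of enlarging $\mathrm L\Gamma$ is raised in \cite[Remark 3.11]{lacker}. (Our numbering refers to the arXiv version.)

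Enlarging these classes cannot be the whole answer, because in general (i) is equivalent to no tail bound and to no moment bound. The correct condition lies between the two. Cut the half-line into the \emph{blocks}
\[
B_k=\{t>0:2^k<\gamma^*(t)/t\le2^{k+1}\},\quad k\in\Z,\qquad B_\infty=\{t>0:\gamma^*(t)=\infty\}.
\]
Roughly speaking, $B_k$ contains the outcomes that matter for a position of size $2^k$. Suppose only that $\ell$ is not constant on the negative half-line. We prove in Theorem \ref{th:main} that, up to the value of $c$, the inequality \eqref{eq:intro} is equivalent to the two conditions
\[
\sup_k\E[h(cX);\,cX\in B_k]<\infty
\qquad\text{and}\qquad
\E[\ell(c\lambda X)]\le1+M\gamma(\lambda)\ \text{ whenever }\gamma(\lambda)\le1,
\]
for some $M$. The constants are explicit and do not depend on $\gamma$. The first condition is the moment bound (iii) with a sum over blocks replaced by a supremum. The second concerns small positions only, and it is redundant when $\gamma$ dominates a positive multiple of $\lambda$. For a quadratic shape, centered losses, and any $\ell$ with $\ell''(0)>0$, the two conditions amount to a tail bound and a variance bound.

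The criterion lets us decide each implication among (i)--(iii). Leave aside the degenerate pairs, for which (i) is void or forces $X$ to be bounded. Theorem \ref{th:arrows} shows that (iii) implies (i) exactly when
\[
\ell(\lambda t)+\ell(-\lambda t)-2\le C\gamma(\lambda)h(Ct)
\]
for some $C$, all large $t$, and all $\lambda>0$ with $\gamma(\lambda)\le1$. It also gives necessary and sufficient conditions for the other implications. On a class of pairs containing the nondegenerate members of $\mathrm L\Gamma$, these take the following form, for some $C$ and with $t$ restricted to large values:
\[
\text{(ii)}\Rightarrow\text{(i)}\ \text{ iff }\ \sup_k\int_{B_k}\frac{h(t)}{h(Ct)}\frac{dt}t<\infty,
\qquad
\text{(i)}\Rightarrow\text{(iii)}\ \text{ iff }\ \sum_k\sup_{t\in B_k}\frac{h(t/C)}{h(t)}<\infty .
\]
Theorem \ref{th:comparison} answers the same questions with an arbitrary convex growth function in place of $h$.

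We now describe the closest earlier work. By the duality of Bobkov and G\"otze \cite{bobkov-gotze}, concentration inequalities correspond to transport inequalities. For relative entropy, integral criteria were found by Djellout, Guillin and Wu \cite{dgw} and Bolley and Villani \cite{bolley-villani}. Gozlan \cite{gozlan} extended them to a large class of shapes, using a theorem of Kozachenko and Ostrovsky (see \cite{buldygin-kozachenko}). For R\'enyi divergence powers and a quadratic rate, Bobkov and Ding \cite{bobkov-ding} obtained a necessary and sufficient condition in terms of truncated moments, recently revisited by Bobkov and Duggal \cite{bobkov-duggal}. Their truncated moments are the prototype of the functions $G_k$ below. Agrawal and Horel \cite{agrawal-horel} developed the duality for general $\phi$-divergences. Decomposing a half-line according to the growth of a convex or concave function is a known device in interpolation theory \cite{janson,gogatishvili-pick}, and we borrow it from there.

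Section \ref{se:prelim} fixes notation, and Section \ref{se:criterion} proves the criterion. Section \ref{se:comparison} compares it with tail and moment bounds, for shortfall risk measures and for optimized certainty equivalents. Section \ref{se:transport} treats transport inequalities and examples. Theorem \ref{th:comparison} is proved in the appendix.

\section{Preliminaries on shortfall risk measures}\label{se:prelim}

We work on a probability space $(\Omega,\mathcal F,P)$ and write $\E[Y;A]=\E[Y1_A]$. Our conventions are $0\cdot\infty=0$, $0/0=0$, and $x/0=\infty$ for $x>0$. A supremum of nonnegative numbers over the empty set is $0$.

A \emph{loss function} is a convex nondecreasing $\ell:\R\to[0,\infty)$ with $\ell(0)=1<\ell(x)$ for $x>0$. We set $\ell(\infty)=\infty$. Throughout the paper we assume that
\[
\beta:=1-\ell(-1)>0 .
\]
This excludes only the case in which $\ell=1$ on $(-\infty,0]$, where \eqref{eq:shortfall} is the essential supremum. The functional $\rho$ in \eqref{eq:shortfall} is convex and nondecreasing on $L^1$, and $\rho(0)=0$. By monotone convergence,
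\begin{equation}\label{eq:accept}
\rho(X)\le r\quad\Longleftrightarrow\quad\E[\ell(X-r)]\le1,\qquad r\in\R .
\end{equation}
By convexity, if $\rho(X)\le r$ and $r\ge0$, then $\rho(sX)\le r$ for all $s\in[0,1]$.

A \emph{shape function} is a nondecreasing, convex, lower semicontinuous $\gamma:[0,\infty)\to[0,\infty]$ with $\gamma(0)<\infty$. We put
\[
\gamma^*(t)=\sup_{\lambda\ge0}(\lambda t-\gamma(\lambda)),\qquad h=\ell\circ\gamma^*,\qquad\Lambda=\{\lambda>0:\gamma(\lambda)\le1\}.
\]
If $\gamma$ is nonconstant, then $\Lambda$ is bounded and $h$ is finite near the origin.

Let $\mathcal P^\infty_P$ be the set of probability measures having a bounded density with respect to $P$. The dual representation of $\rho$ (see \cite{follmer-schied} and \cite[Sections 2 and 3.1]{lacker}) states that $\rho(X)=\sup_{Q\in\mathcal P_P^\infty}(\E^Q[X]-\alpha(Q))$ for $X\in L^1$, where
\[
\alpha(Q)=\inf_{s>0}\frac1s\big(1+\E[\ell^*(s\,dQ/dP)]\big)
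\]
and $\ell^*$ is the convex conjugate of $\ell$. Exchanging two suprema gives \cite[Proposition 5.1]{lacker}:
\begin{equation}\label{eq:dual}
\rho(\lambda X)\le\gamma(\lambda)\ \ \forall\lambda\ge0
\quad\Longleftrightarrow\quad
\gamma^*(\E^Q[X])\le\alpha(Q)\ \ \forall Q\in\mathcal P_P^\infty .
\end{equation}
For $\ell(x)=((1+x)^+)^p$ with $p\ge1$ one has $\alpha(Q)=\|dQ/dP\|_{L^q}-1$, where $1/p+1/q=1$; see \cite[Section 3.1]{lacker}.

The next lemma turns a bound on an expected loss into a bound on risk, without differentiating $\ell$.

\begin{lemma}\label{le:mix}
Let $Y\in L^1$ and $r,M\in[0,\infty)$. If $\E[\ell(Y)]\le1+M(r\wedge1)$, then $\rho(s(Y+r))\le r$ for $s=\beta/(\beta+M)$.
\end{lemma}
\begin{proof}
Convexity and monotonicity give $\ell(-r)\le1-\beta(r\wedge1)$. Since $s(Y+r)-r=sY+(1-s)(-r)$,
\[
\E[\ell(s(Y+r)-r)]\le s\big(1+M(r\wedge1)\big)+(1-s)\big(1-\beta(r\wedge1)\big)=1.\qedhere
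\]
\end{proof}

\section{Concentration inequalities and a localized integral criterion}\label{se:criterion}

\subsection{Blocks}
For $\lambda>0$ let $A_\lambda=\{t>0:\gamma^*(t)>\lambda t\}$. The function
\[
\gamma^*(t)/t=\sup_{\mu\ge0}(\mu-\gamma(\mu)/t),\qquad t>0,
\]
is nondecreasing and lower semicontinuous, so $A_\lambda$ is empty or an open half-line. The blocks of the introduction are $B_k=A_{2^k}\setminus A_{2^{k+1}}$ and $B_\infty=\bigcap_\lambda A_\lambda$. They partition $\{t>0:\gamma^*(t)>0\}$. We also use the nondecreasing functions
\[
G_k(t)=(\ell(2^kt)-1)1_{A_{2^k}}(t),\qquad t\in\R,\ k\in\Z,
\]
and the quantities
\[
\sB(X)=\sup_{k\in\Z\cup\{\infty\}}\E[h(X);\,X\in B_k],\qquad\sG(X)=\sup_{k\in\Z}\E[G_k(X)].
\]

\begin{lemma}\label{le:blocks}
Let $\lambda>0$ and $j,k\in\Z$.
\begin{enumerate}[\quad(a)]
\item If $t\in\R\setminus A_\lambda$, then $\lambda t\le\gamma(2\lambda)$.
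\item If $s\in A_\lambda$, there is $\mu>\lambda$ such that $\gamma(\mu)\le(\mu-\lambda)t$ for all $t\ge s$.
\item Let $t\in B_j$. Then $h(t)\le1+G_j(2t)$. Moreover, $G_k(t)\le2^{k-j}h(t)$ if $k\le j$, and $G_k(t)=0$ if $k>j$.
\item For every random variable $X$, we have $\sG(X)\le2\sB(X)$ and $\sB(X)\le1+\sG(2X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is trivial for $t\le0$. For $t>0$ it follows from $2\lambda t-\gamma(2\lambda)\le\gamma^*(t)\le\lambda t$. For (b), choose $\mu\ge0$ with $\mu s-\gamma(\mu)>\lambda s$, and note that $\mu>\lambda$ because $\gamma\ge0$.

In (c) we have $2t\in A_{2^j}$, so $h(t)\le\ell(2^{j+1}t)=1+G_j(2t)$. If $k\le j$, then $2^kt\le2^{k-j}\gamma^*(t)$, and convexity gives $\ell(2^kt)-1\le2^{k-j}(h(t)-1)$. If $k>j$, then $t\notin A_{2^k}$.

For (d), suppose first that $P(X\in B_\infty)>0$. Then $\sB(X)=\infty$, and $\E[G_k(2X)]\to\infty$ as $k\to\infty$ by Fatou's lemma. Otherwise, integrate (c) and use $\sum_{j\ge k}2^{k-j}=2$.
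\end{proof}

\subsection{The criterion}
We prove necessity and sufficiency separately. Neither requires $X$ to be centered.

\begin{proposition}\label{pr:necessary}
Suppose $X\in L^1$ satisfies $\rho(2\lambda X)\le\gamma(\lambda)$ for all $\lambda\ge0$. Then $\sB(X)\le1$, and $\E[\ell(\lambda X)]\le1+\ell(1)\gamma(\lambda)$ for $\lambda\in\Lambda$.
\end{proposition}
\begin{proof}
Let $s\in A_\lambda$ and take $\mu$ from Lemma \ref{le:blocks}(b). For $t\ge s$ we have $2\lambda t\le2\mu t-\gamma(\mu)$. Since $\ell\ge0$, \eqref{eq:accept} gives
\[
\E[\ell(2\lambda X);\,X\ge s]\le\E[\ell(2\mu X-\gamma(\mu))]\le1 .
\]
Letting $s\downarrow\inf A_\lambda$, we obtain $\E[\ell(2\lambda X);\,X\in A_\lambda]\le1$ for every $\lambda>0$. On $B_k$ we have $h(t)\le\ell(2^{k+1}t)$, so the choice $\lambda=2^k$ bounds the $k$th term of $\sB(X)$. Sending $\lambda\to\infty$ shows that $P(X\in B_\infty)=0$. Finally, for $\lambda\in\Lambda$, convexity gives
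\[
\E[\ell(\lambda X)]\le\tfrac12\E[\ell(2\lambda X-\gamma(\lambda))]+\tfrac12\ell(\gamma(\lambda))\le1+\tfrac12(\ell(1)-1)\gamma(\lambda).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:sufficient}
Let $X\in L^1$, $M>0$, $n\ge4+8M/\beta$, and $\lambda>0$. Then $\rho(\lambda X/n)\le\gamma(\lambda)$ in each of the following cases:
\begin{enumerate}[\quad(a)]
\item $\lambda\in\Lambda$ and $\E[\ell(\lambda X)]\le1+M\gamma(\lambda)$;
\item $\lambda\notin\Lambda$ and $\sB(X)\le M$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $r=\gamma(\lambda)$ is finite. In case (a), apply Lemma \ref{le:mix} to $Y=\lambda X$ and use $\lambda X\le Y+r$.

In case (b) we have $r>1$. Choose $k$ with $2^{k+1}\le\lambda<2^{k+2}$ and let $Y=2^kX1_{A_{2^k}}(X)$. Parts (a) and (d) of Lemma \ref{le:blocks} give
\[
\lambda X/4\le2^kX^+\le Y+\gamma(2^{k+1})\le Y+r,\qquad\E[\ell(Y)]=1+\E[G_k(X)]\le1+2M .
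\]
By Lemma \ref{le:mix}, $\rho(s\lambda X/4)\le r$ for $s=\beta/(\beta+2M)$, and $1/n\le s/4$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\ell$ be a loss function with $\beta=1-\ell(-1)>0$, let $\gamma$ be any shape function, and let $\Phi\subset L^1$. The following are equivalent:
\begin{enumerate}[\quad(1)]
\item There is $c>0$ such that $\rho(\lambda X)\le\gamma(c\lambda)$ for all $\lambda\ge0$ and $X\in\Phi$.
\item There is $c>0$ such that $\gamma^*(\E^Q[X]/c)\le\alpha(Q)$ for all $Q\in\mathcal P_P^\infty$ and $X\in\Phi$.
\item There are $c_1,c_2,M>0$ such that every $X\in\Phi$ satisfies
\begin{align}
\E[h(c_1X);\,c_1X\in B_k]&\le M&&\text{for all }k\in\Z\cup\{\infty\},\label{eq:block}\\
\E[\ell(c_2\lambda X)]&\le1+M\gamma(\lambda)&&\text{for all }\lambda\in\Lambda.\label{eq:small}
\end{align}
\end{enumerate}
If (1) holds, then (3) holds with $c_1=c_2=1/(2c)$ and $M=\ell(1)$. If (3) holds, then (1) holds with $c=(4+8M/\beta)/(c_1\wedge c_2)$.
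\end{theorem}
\begin{proof}
Apply \eqref{eq:dual} to $X/c$ to see that (1) and (2) are equivalent. Apply Proposition \ref{pr:necessary} to $X/(2c)$ to see that (1) implies (3). For the converse, apply Proposition \ref{pr:sufficient}(a) to $c_2X$ with $n=cc_2$, and Proposition \ref{pr:sufficient}(b) to $c_1X$ with $n=cc_1$. This gives $\rho(\lambda X/c)\le\gamma(\lambda)$ for every $\lambda>0$. The case $\lambda=0$ is trivial.
\end{proof}

\subsection{When the criterion simplifies}
We say that a family satisfies \eqref{eq:block} or \eqref{eq:small} if it does so for some choice of constants.

\begin{corollary}\label{co:onesided}
Let $\gamma$ be nonconstant.
\begin{enumerate}[\quad(a)]
\item Suppose there is $\delta>0$ with $\gamma(\lambda)\ge\delta\lambda$ for all $\lambda\ge0$. Then statement (1) of Theorem \ref{th:main} is equivalent to \eqref{eq:block}. In particular, it holds if $\sup_{X\in\Phi}\E[h(cX^+)]<\infty$ for some $c>0$.
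\item If there is no such $\delta$, then on a nonatomic space some centered family satisfies this moment bound and violates (1).
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Assume \eqref{eq:block}, with $c_1=1$ after rescaling. We must verify \eqref{eq:small}, so we may assume that $\Lambda$ is nonempty. Choose $k$ with $2^{k+1}\in\Lambda$. By Lemma \ref{le:blocks}(a), $\ell(2^kx)\le\ell(1)+G_k(x)$ for all $x$, and hence $\E[\ell(2^kX)]\le\ell(1)+2M$. For $\lambda\in\Lambda$ we have $\delta\lambda\le\gamma(\lambda)\le1$, and convexity gives
\[
\E[\ell(2^k\delta\lambda X)]\le1+(\ell(1)+2M)\gamma(\lambda).
\]
The last claim follows from $\sB(cX)\le\E[h(cX^+)]$.

(b) For $0<\epsilon<1$, let $X_\epsilon$ equal $1$ with probability $1-\epsilon$ and $1-1/\epsilon$ otherwise. These variables are centered. They satisfy the moment bound because $h$ is finite near $0$. If they satisfied (1), then \eqref{eq:accept} would give $(1-\epsilon)\ell(\lambda-\gamma(c\lambda))\le1$ whenever $\gamma(c\lambda)<\infty$. Letting $\epsilon\to0$ yields $\gamma(c\lambda)\ge\lambda$ for all $\lambda$, a contradiction.
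\end{proof}

\begin{remark}
For nonconstant $\gamma$, the hypothesis of (a) says that $\gamma(0)>0$ or $\gamma'(0)>0$. Part (b) shows that a bound on $X^+$ alone is insufficient when $\gamma(0)=\gamma'(0)=0$, even for $\ell(x)=e^x$ and $\gamma(\lambda)=\lambda^2/2$. In that case Theorems 3.6 and 3.9 in the arXiv version of \cite{lacker} should be read with $|X|$ in place of $X^+$, as in the introduction of that paper.
\end{remark}

\begin{corollary}\label{co:doubling}
Let $\gamma$ be finite and nonconstant, and suppose that $\gamma(2\lambda)\le\kappa\gamma(\lambda)$ for some $\kappa$ and all large $\lambda$. Then \eqref{eq:block} is equivalent to the existence of $c,M>0$ with
\begin{equation}\label{eq:tail}
h(ct)P(X>t)\le M\quad\text{for all }t>0,\ X\in\Phi .
\end{equation}
\end{corollary}
\begin{proof}
Suppose $\sB(Y)\le M$. For $t\in B_k$ with $k\in\Z$, Lemma \ref{le:blocks} and Markov's inequality give $h(t)P(Y>2t)\le1+\E[G_k(Y)]\le1+2M$. For $t\in B_\infty$ we have $P(Y>t)=0$, and for all other $t>0$ we have $h(t)\le1$. Thus \eqref{eq:block} implies \eqref{eq:tail}.

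Conversely, assume \eqref{eq:tail}. Lemma \ref{le:blocks}(a,b) and convexity of $\gamma$ show that
\[
(\gamma(\lambda)-\gamma(0))/\lambda\le\inf A_\lambda\le\gamma(2\lambda)/\lambda .
\]
Hence there is $k_0$ such that $\tau_k=\inf A_{2^k}$ satisfies $0<\tau_k\le\tau_{k+1}\le\kappa^2\tau_k$ for $k\ge k_0$. Put $R=2\kappa^2\ge2$ and $Y=cX/R$. Since $B_k=(\tau_k,\tau_{k+1}]$,
\[
\E[h(Y);\,Y\in B_k]\le h(R\tau_k)P(cX>R\tau_k)\le M,\qquad k\ge k_0 .
\]
On the blocks with $k<k_0$, the function $h$ is bounded by $\ell(2^{k_0}\tau_{k_0})$. If $B_\infty$ is nonempty, its infimum $\tau$ is positive, and \eqref{eq:tail} forces $cX\le3\tau/2$. Then $Y<\tau$ a.s.
\end{proof}

For quadratic shapes we obtain a characterization with no assumption on $\ell$ away from the origin.

\begin{corollary}\label{co:quadratic}
Suppose $\ell(x)=1+ax+bx^2+o(x^2)$ as $x\to0$, with $b>0$. Let $\Phi\subset L^1$ consist of centered variables. There is $C$ with $\rho(\lambda X)\le C\lambda^2$ for all $\lambda\ge0$ and $X\in\Phi$ if and only if, for some $c>0$,
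\[
\sup_{X\in\Phi}\E[X^2]<\infty\qquad\text{and}\qquad\sup_{X\in\Phi}\,\sup_{t>0}\ \ell(ct^2)P(X>t)<\infty .
\]
\end{corollary}
\begin{proof}
Take $\gamma(\lambda)=\lambda^2$, so that $\Lambda=(0,1]$ and $h(t)=\ell(t^2/4)$ for $t\ge0$. By Corollary \ref{co:doubling}, the tail bound is equivalent to \eqref{eq:block}. Let $D(x)=\ell(x)-1-ax\ge0$, and note that $\E[\ell(\lambda X)]=1+\E[D(\lambda X)]$. By Fatou's lemma, \eqref{eq:small} implies the variance bound.

It remains to deduce \eqref{eq:small} from the two bounds. After rescaling, $\ell(4t^2)P(X>t)\le M$. There is $C_0$ with $D(x)\le C_0x^2$ for $x\le1$. Let $0<\lambda\le1$ and $t_j=2^j/\lambda$ for $j\ge0$. On the event $t_j<X\le t_{j+1}$, convexity gives
\[
D(\lambda X)\le\ell(2^{j+1})-1\le\lambda^22^{-j-1}\ell(4t_j^2).
\]
Summing over $j$, we find $\E[D(\lambda X)]\le\lambda^2(C_0\E[X^2]+M)$.
\end{proof}

For $\ell(x)=((1+x)^+)^p$ with $p>1$, the exact requirement is therefore a bounded variance together with $P(X>t)\le Mt^{-2p}$. The moment of order $2p$ used in \cite[Section 3.5]{lacker} may be infinite.

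\section{Tail bounds and moment bounds}\label{se:comparison}

In this section $\Phi$ is a family of centered integrable random variables, and we study the two-sided inequality. For a nondecreasing $F:[0,\infty)\to[0,\infty]$, consider the following properties, each understood to hold for some $c>0$:
\begin{align*}
&(\mathrm C)&&\rho(\lambda X)\le\gamma(c|\lambda|)\quad\text{for all }\lambda\in\R,\ X\in\Phi;\\
&(\mathrm T_F)&&\sup_{X\in\Phi}\,\sup_{t>0}F(ct)P(|X|>t)<\infty;\\
&(\mathrm M_F)&&\sup_{X\in\Phi}\E[F(c|X|)]<\infty .
\end{align*}
These depend only on the laws involved. We say that one property \emph{implies} another if it does so for every family of centered laws. We write $F\preceq G$ if $F(t)\le CG(Ct)$ for some $C$ and all large $t$. A \emph{growth function} is a convex, nondecreasing, unbounded $F:[0,\infty)\to[0,\infty)$.

\subsection{A comparison theorem}

\begin{definition}
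A \emph{test family} is a nonempty set $\G$ of nondecreasing functions $g:[0,\infty)\to[0,\infty]$ with $g(0)=0$. Its \emph{envelope} is $H=\sup_{g\in\G}g$. A family $\Phi$ is \emph{$\G$-bounded} if, for some $c>0$,
\[
\sup_{X\in\Phi}\,\sup_{g\in\G}\E[g(c|X|)]<\infty .
\]
We write $\co\G$ for the convex hull of $\G\cup\{0\}$, and $\cco\G$ for the set of pointwise limits of sequences in $\co\G$.
\end{definition}

Clearly $(\mathrm M_H)$ implies $\G$-boundedness, which implies $(\mathrm T_H)$ by Markov's inequality. This settles the case in which $H$ takes the value $\infty$. Indeed, if $H$ is finite at one positive point and infinite at another, the $\G$-bounded families are exactly the uniformly bounded ones. If $H=\infty$ on $(0,\infty)$, only the zero variable is allowed. The remaining case of interest is the following.

\begin{theorem}\label{th:comparison}
Let $\G$ be a test family whose envelope $H$ is finite and unbounded, and let $F$ be a growth function.
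\begin{enumerate}[\quad(1)]
\item $(\mathrm M_F)$ implies $\G$-boundedness if and only if $H\preceq F$.
\item $\G$-boundedness implies $(\mathrm T_F)$ if and only if $F\preceq H$.
\item $(\mathrm T_F)$ implies $\G$-boundedness if and only if, for some $C>0$,
\[
\sup_{g\in\G}\int_1^\infty\frac{g(t)}{F(Ct)}\frac{dt}t<\infty .
\]
\item $\G$-boundedness implies $(\mathrm M_F)$ if and only if $F\preceq K$ for some $K\in\cco\G$.
\end{enumerate}
\end{theorem}

We defer the proof to Appendix \ref{ap:proof}. Parts (1) and (2) come from testing on indicators, a standard way to identify optimal Orlicz spaces; compare \cite{musil-pick-takac}. The set $\cco\G$ is analogous to the convex sets of Orlicz functions in \cite[Chapter 4]{lindenstrauss-tzafriri}.

\begin{remark}\label{re:unique}
Since $(\mathrm M_F)$ implies $(\mathrm T_F)$, parts (1) and (2) leave only one candidate for a tail or moment characterization. If $\G$-boundedness is equivalent to $(\mathrm T_F)$ or to $(\mathrm M_F)$, then $F\preceq H\preceq F$.
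\end{remark}

\subsection{Shortfall risk measures}
For $t\ge0$ and $\lambda\in\Lambda$, define
\[
\psi(t)=\ell(t)+\ell(-t)-2,\qquad K_\lambda(t)=\frac{\psi(\lambda t)}{\gamma(\lambda)},\qquad\Psi(t)=\sup_{\lambda\in\Lambda}K_\lambda(t).
\]
The function $\psi$ is convex and nondecreasing, with $\psi(0)=0$. Let
\[
\G_{\ell,\gamma}=\{G_k:k\in\Z\}\cup\{K_\lambda:\lambda\in\Lambda\}.
\]

\begin{proposition}\label{pr:test}
Property $(\mathrm C)$ is equivalent to $\G_{\ell,\gamma}$-boundedness. If $\Psi\preceq\ell$, it is also equivalent to $\{G_k:k\in\Z\}$-boundedness.
\end{proposition}
\begin{proof}
Apply Theorem \ref{th:main} to $\Phi\cup(-\Phi)$. We have $G_k(|x|)=G_k(x)+G_k(-x)$. So, by Lemma \ref{le:blocks}(d), \eqref{eq:block} is equivalent to $\{G_k\}$-boundedness. Next,
\[
\E[\psi(\lambda|X|)]=(\E[\ell(\lambda X)]-1)+(\E[\ell(-\lambda X)]-1),
\]
and both terms are nonnegative by Jensen's inequality. So \eqref{eq:small} is equivalent to a uniform bound on $\E[K_\lambda(c|X|)]$ for some $c>0$. This proves the first claim.

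For the second, we may assume that $\Lambda$ is nonempty. Then some $A_{2^k}$ is nonempty by Lemma \ref{le:blocks}(a), and for this $k$ we have $\ell\preceq G_k$. Hence $\Psi(t)\le C+CG_k(Ct)$ for some $C$ and all $t\ge0$.
\end{proof}

By Lemma \ref{le:blocks}(c) and the definition of $G_k$,
\begin{equation}\label{eq:envelope}
\sup_kG_k(t)\le h(t)\le1+\sup_kG_k(2t),\qquad t\ge0.
\end{equation}
Thus $h\vee\Psi$ plays the role of the envelope. If $h$ or $\Psi$ takes the value $\infty$, then $(\mathrm C)$ forces uniform boundedness, as explained above. If $h$ is bounded, then $\gamma=\infty$ on $(0,\infty)$ and $(\mathrm C)$ is void. We call the remaining pairs \emph{nondegenerate}: $h$ is finite and unbounded, and $\Psi$ is finite.

For a nondegenerate pair, Theorem \ref{th:comparison} shows that $h\vee\Psi$ gives both the weakest moment bound that is sufficient for $(\mathrm C)$ and the strongest tail bound that is necessary. The next theorem takes $F=h$ and decides the implications studied in \cite{lacker}.

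\begin{theorem}\label{th:arrows}
Let $(\ell,\gamma)$ be nondegenerate. Then $(\mathrm C)$ implies $(\mathrm T_h)$, and the following hold.
\begin{enumerate}[\quad(1)]
\item $(\mathrm M_h)$ implies $(\mathrm C)$ if and only if $\Psi\preceq h$.
\item $(\mathrm T_h)$ implies $(\mathrm M_h)$ if and only if $\displaystyle\int_1^\infty\frac{h(t)}{h(Ct)}\frac{dt}t<\infty$ for some $C>0$.
\item $(\mathrm T_h)$ implies $(\mathrm C)$ if and only if, for some $C>0$,
\[
\sup_{k\in\Z}\int_{B_k\cap[1,\infty)}\frac{h(t)}{h(Ct)}\frac{dt}t<\infty\qquad\text{and}\qquad\sup_{\lambda\in\Lambda}\int_1^\infty\frac{K_\lambda(t)}{h(Ct)}\frac{dt}t<\infty .
\]
\item $(\mathrm C)$ implies $(\mathrm M_h)$ if and only if there are $C>0$, $K\in\cco\{K_\lambda:\lambda\in\Lambda\}$, and a summable nonnegative sequence $(\epsilon_k)_{k\in\Z}$ such that
\[
h(t/C)\le CK(t)+\epsilon_kh(t)\quad\text{whenever }t\in B_k\text{ and }t\ge C .
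\]
\end{enumerate}
The three properties are equivalent if and only if the conditions in (1) and (2) both hold. If $\Psi\preceq\ell$, then the condition in (1) holds, the second condition in (3) may be omitted, and one may take $K=0$ in (4).
\end{theorem}
\begin{proof}
The function $h$ is a growth function. We apply Theorem \ref{th:comparison} with $F=h$ and $\G=\G_{\ell,\gamma}$. The first claim and (1) follow from \eqref{eq:envelope}. Since $h$ grows at least linearly,
\begin{equation}\label{eq:linear}
\int_1^\infty\frac{dt}{t\,h(Ct)}<\infty\quad\text{for all large }C .
\end{equation}
Part (2) follows from \eqref{eq:linear} and Theorem \ref{th:comparison}(3), applied to the test family consisting of the single function $h-h(0)$. The statement about all three properties is now immediate.

For (3), Lemma \ref{le:blocks}(c) gives
\begin{align*}
\int_1^\infty\frac{G_k(t)}{h(Ct)}\frac{dt}t&\le2\sup_j\int_{B_j\cap[1,\infty)}\frac{h(t)}{h(Ct)}\frac{dt}t,\\
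\int_{B_k\cap[1,\infty)}\frac{h(t)}{h(2Ct)}\frac{dt}t&\le\int_1^\infty\frac{dt}{t\,h(2Ct)}+\int_2^\infty\frac{G_k(t)}{h(Ct)}\frac{dt}t .
\end{align*}
By \eqref{eq:linear}, the stated conditions are therefore equivalent to the one in Theorem \ref{th:comparison}(3).

For (4), suppose first that the stated inequality holds and that $\Phi$ satisfies $(\mathrm C)$. By Proposition \ref{pr:test}, Lemma \ref{le:blocks}(d), and Fatou's lemma, there are $c,M>0$ with $\sB(c|X|)\le M$ and $\E[K(c|X|)]\le M$ on $\Phi$. There is $t_0\ge C$ such that every $t\ge t_0$ lies in some $B_k$ with $k\in\Z$. Hence
\[
\E[h(c|X|/C)]\le h(t_0/C)+CM+M\sum_k\epsilon_k .
\]

Conversely, suppose $(\mathrm C)$ implies $(\mathrm M_h)$. By Theorem \ref{th:comparison}(4), $h\preceq\widetilde K$ for some pointwise limit
\[
\widetilde K=\lim_n\Big(K^n+\sum_ka^n_kG_k\Big),\qquad K^n\in\co\{K_\lambda\},\quad a_k^n\ge0,\quad\sum_ka^n_k\le1 .
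\]
Put $\epsilon_j^n=\sum_{k\le j}2^{k-j}a_k^n$. Then $\sum_j\epsilon_j^n\le2$, and $\sum_ka_k^nG_k\le\epsilon_j^nh$ on $B_j$ by Lemma \ref{le:blocks}(c). By Helly's selection theorem and a diagonal argument, we may assume that $K^n\to K$ pointwise and that $\epsilon_j^n\to\epsilon_j$ for each $j$. Then $\sum_j\epsilon_j\le2$ and $\widetilde K\le K+\epsilon_jh$ on $B_j$. This gives the stated inequality for large $C$, after multiplying $\epsilon_j$ by $C$.

Finally, let $\Psi\preceq\ell$. We have $\ell\preceq h$, because $\gamma^*(t)\ge\lambda t-\gamma(\lambda)$ for some $\lambda>0$ with $\gamma(\lambda)<\infty$. So the condition in (1) holds. By Proposition \ref{pr:test}, the arguments for (3) and (4) can be run with the test family $\{G_k:k\in\Z\}$, in which no $K_\lambda$ appears.
\end{proof}

Since $h(t)-h(0)\le th'(t)\le h(2t)$, the condition in (2) is the integral condition defining the class $\mathcal H$ of \cite{lacker}. This part is classical in the theory of Orlicz spaces, where in dual form it goes back to Lorentz \cite{lorentz}.

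\begin{remark}
Every pair in $\mathrm L\Gamma$ satisfies $\Psi\preceq\ell$. To check this, let $\Lambda\subset(0,\lambda_1]$. In cases (3a) and (3b) of \cite[Definition 3.5]{lacker} we have $\gamma(\lambda)\ge\delta\lambda$ for some $\delta>0$. Convexity of $\psi$ then gives $\Psi(t)\le\ell(\lambda_1t)/(\delta\lambda_1)$. In case (3c) we have $\gamma(\lambda)\ge\delta\lambda^2$ on $\Lambda$, and $\ell''$ is nondecreasing. Taylor's formula gives $\psi(x)\le x^2\ell''(x)\le2\ell(2x)$, whence
\[
\Psi(t)\le t^2\ell''(\lambda_1t)/\delta\le2\ell(2\lambda_1t)/(\delta\lambda_1^2).
\]
None of the growth conditions at infinity in the definition of $\mathrm L\Gamma$ was used.
\end{remark}

\subsection{Optimized certainty equivalents}
For this second class of risk measures, \cite[Proposition 3.4]{lacker} gives a tail bound that is necessary for concentration. Theorem \ref{th:comparison} supplies a full comparison, once we find the right test family.

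Let $\phi:\R\to\R$ be convex and nondecreasing. Assume that $D(x)=\phi(x)-x$ has infimum $0$ and tends to $\infty$ as $|x|\to\infty$. The \emph{optimized certainty equivalent} \cite{bental-teboulle} is
\[
\rho^\phi(X)=\inf_{m\in\R}\big(\E[\phi(m+X)]-m\big).
\]
For each $\lambda>0$ with $\gamma(\lambda)<\infty$, let $m_\lambda$ be the midpoint of the compact interval $I_\lambda=\{D\le\gamma(\lambda)\}$, and set
\[
L_\lambda(t)=\frac{\phi(m_\lambda+\lambda t)+\phi(m_\lambda-\lambda t)-2\phi(m_\lambda)}{\gamma(\lambda)},\qquad t\ge0 .
\]

\begin{proposition}
Let $\phi$ be as above, and let $\gamma$ be finite at some positive point. A centered family satisfies $(\mathrm C)$ for $\rho^\phi$ if and only if it is $\{L_\lambda\}$-bounded. Consequently, if $H=\sup_\lambda L_\lambda$ is finite, Theorem \ref{th:comparison} holds with $\G=\{L_\lambda\}$ and with $(\mathrm C)$ for $\rho^\phi$ in place of $\G$-boundedness.
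\end{proposition}
\begin{proof}
For centered $X$ we have $\rho^\phi(X)=\inf_m\E[D(m+X)]$. The infimum is attained, since the expectation is lower semicontinuous in $m$ and is at least $D(m)$ by Jensen's inequality. Note also that $L_\lambda$ is unchanged if $\phi$ is replaced by $D$.

Suppose $\rho^\phi(2\lambda X)\le\gamma(\lambda)$, and let $m$ attain the infimum. Then $m\in I_\lambda$, and hence $2m_\lambda-m\in I_\lambda$. By convexity,
\[
\E[D(m_\lambda+\lambda X)]\le\tfrac12\E[D(m+2\lambda X)]+\tfrac12D(2m_\lambda-m)\le\gamma(\lambda).
\]
If the same hypothesis holds for $-X$, we conclude that $\E[L_\lambda(|X|)]\le2$.

Conversely, suppose $\E[L_\lambda(|X|)]\le M$ with $M\ge1$. The two numbers $\E[D(m_\lambda\pm\lambda X)]-D(m_\lambda)$ are nonnegative, so each is at most $M\gamma(\lambda)$. The point $m_\lambda$ is a convex combination of a zero of $D$ and an endpoint of $I_\lambda$, with weight at most $1/2$ on the endpoint. Hence $D(m_\lambda)\le\gamma(\lambda)/2$, and convexity yields
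\[
\rho^\phi\Big(\pm\frac{\lambda X}{2M}\Big)\le\E\Big[D\Big(m_\lambda\pm\frac{\lambda X}{2M}\Big)\Big]\le D(m_\lambda)+\frac{\gamma(\lambda)}2\le\gamma(\lambda).
\]
Rescaling $X$ proves the equivalence. The envelope is unbounded because $D$ is coercive.
\end{proof}

\section{Transport inequalities and examples}\label{se:transport}

We return to shortfall risk measures. Let $(\Omega,d)$ be a complete separable metric space, fix $x_0\in\Omega$, and assume that $Z=d(\cdot,x_0)$ is integrable under $P$. By Kantorovich duality \cite{villani}, $W_1(P,Q)$ is the supremum of $\E^Q[f]-\E[f]$ over the $1$-Lipschitz functions $f$. The following result replaces the two conditional implications of \cite[Corollary 3.12]{lacker} by an equivalence.

\begin{corollary}\label{co:transport}
Suppose that $\gamma$ is nonconstant and that $\Psi$ is finite at some positive point. The following are equivalent:
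\begin{enumerate}[\quad(1)]
\item There is $c>0$ such that $\gamma^*(cW_1(P,Q))\le\alpha(Q)$ for all $Q\in\mathcal P_P^\infty$.
\item There is $c>0$ such that $\sB(cZ)<\infty$ and $\sup_{\lambda\in\Lambda}\E[K_\lambda(cZ)]<\infty$.
\end{enumerate}
If $\Psi\preceq\ell$, the second condition in (2) may be omitted.
\end{corollary}
\begin{proof}
Let $\Phi=\{f-\E[f]:f\text{ is $1$-Lipschitz}\}$. By \eqref{eq:dual} and Proposition \ref{pr:test}, (1) says that $\Phi$ is $\G_{\ell,\gamma}$-bounded. Put $z=\E[Z]$. Every $X\in\Phi$ satisfies $|X|\le Z+z$, while $Z\le|Z-z|+z$ and $Z-z\in\Phi$. For $g\in\G_{\ell,\gamma}$ and $u\ge0$,
\[
g(c(u+z))\le g(2cu)+(h\vee\Psi)(2cz),
\]
and the last term is finite for small $c$. So (1) holds if and only if $\sup_g\E[g(cZ)]<\infty$ for some $c>0$. By Lemma \ref{le:blocks}(d), this is (2). If $\Psi\preceq\ell$, use the test family $\{G_k\}$ instead.
\end{proof}

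\subsection{R\'enyi penalties with a general rate}
Let $p\ge2$, $q=p/(p-1)$, and $\ell(x)=((1+x)^+)^p$. Let $\eta$ be a growth function with $\eta(t)=O(t^2)$ as $t\downarrow0$. Set $\gamma(\lambda)=\sup_{t\ge0}(\lambda t-\eta(t))$, so that $\gamma^*=\eta$ and $h=(1+\eta)^p$ on $[0,\infty)$. Then $\gamma(\lambda)\ge\delta\lambda^2$ on the bounded set $\Lambda$ for some $\delta>0$, and $\psi(x)\le C(x^2+x^p)$. Hence $\Psi\preceq\ell$. By Corollary \ref{co:transport}, the inequality
\begin{equation}\label{eq:renyi}
\eta(cW_1(P,Q))\le\|dQ/dP\|_{L^q}-1,\qquad Q\in\mathcal P_P^\infty,
\end{equation}
holds for some $c>0$ if and only if $\sup_k\E[\eta(cZ)^p;\,cZ\in B_k]<\infty$ for some $c>0$.

The choice $\eta(t)=(1+t^2)^{1/q}-1$ gives the inequality of Bobkov and Ding \cite{bobkov-ding}. For $p>2$, the endpoints of the large blocks have bounded ratio, and the criterion is a weak moment of order $2p-2$. For $p=2$, a single block contains a neighborhood of infinity, and the criterion is a second moment. We thus recover their condition for these orders, and the blocks explain its change of type at $p=2$.

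\subsection{Neither a tail bound nor a moment bound}
In the same setting take $\eta(t)=t\log(1+t)$. Then $B_k=(e^{2^k}-1,e^{2^{k+1}}-1]$, and \eqref{eq:renyi} holds for some $c>0$ if and only if
\[
\sup_{R\ge2}\E\big[(Z\log Z)^p;\ R<Z\le R^2\big]<\infty .
\]
Here $h(t)/h(Ct)\to C^{-p}$ as $t\to\infty$, and $\int_{B_k}dt/t\to\infty$ as $k\to\infty$. So the conditions in parts (3) and (4) of Theorem \ref{th:arrows} both fail; in (4) we may take $K=0$. By Remark \ref{re:unique}, there is no growth function $F$ for which $(\mathrm C)$ is equivalent to $(\mathrm T_F)$ or to $(\mathrm M_F)$.

\subsection{When small positions dominate}
Let $\ell(x)=(1+x)^+$ and $\gamma(\lambda)=\lambda^r$ with $r>1$. Put $s=r/(r-1)$ and $m=r\vee s$. Then $h$ has order $t^s$ at infinity. Since $\psi(x)=(x-1)^+$, we have $(t/2)^r\le\Psi(t)\le t^r$ for $t\ge2$. So the envelope has order $t^m$, and $(\mathrm M_h)$ implies $(\mathrm C)$ exactly when $r\le2$.

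Take $F(t)=t^m$ in Theorem \ref{th:comparison}(3). Up to a constant factor, the integral is at most $\lambda^{m-r}$ for $K_\lambda$, at most $2^{k(1-(r-1)(m-1))}$ for $G_k$ with $k\ge0$, and at most $2^k$ for $G_k$ with $k<0$. None of these exceeds $1$. Thus $(\mathrm C)$ is equivalent to $(\mathrm T_F)$. By Corollary \ref{co:transport},
\[
W_1(P,Q)\le C\big(\|dQ/dP\|_{L^\infty}-1\big)^{1/s}\quad\text{for all }Q\in\mathcal P_P^\infty
\]
holds for some $C$ if and only if $\sup_{t>0}t^mP(Z>t)<\infty$.

\appendix

\section{Proof of Theorem \ref{th:comparison}}\label{ap:proof}

Let $\nu$ be a measure on $(0,\infty)$ with bounded support and total mass at most $1$. We write $X_\nu$ for a symmetric random variable such that $|X_\nu|$ has law $\nu$ on $(0,\infty)$, the remaining mass being placed at $0$. It is bounded and centered.

\medskip\noindent\textbf{Parts (1) and (2).}
If $H\preceq F$, then $H\le C+CF(C\,\cdot)$ everywhere for some $C$. So $(\mathrm M_F)$ implies $(\mathrm M_H)$, which implies $\G$-boundedness. Likewise, if $F\preceq H$, then $\G$-boundedness implies $(\mathrm T_H)$, which implies $(\mathrm T_F)$.

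For the converse in (1), consider the variables $X_\nu$ with $\nu=\delta_t/F(t)$, where $t>0$ and $F(t)\ge1$. They satisfy $(\mathrm M_F)$. If they form a $\G$-bounded family, there are $c,M$ with $g(ct)\le MF(t)$ for all $g\in\G$ and all such $t$. Hence $H\preceq F$.

For the converse in (2), take $\nu=\delta_t/H(t)$, where $H(t)\ge1$. This family is $\G$-bounded. If it satisfies $(\mathrm T_F)$, evaluating the tail at $t/2$ gives $F(ct/2)\le MH(t)$. Hence $F\preceq H$.

\medskip\noindent\textbf{Part (3).}
Suppose the integrals are bounded, and increase $C$ so that $F(C)>0$. Let $F(ct)P(|X|>t)\le M$ for all $t>0$, and put $Y=c|X|/(2C)$. Then $P(2Y>t)\le M/F(Ct)$ for $t\ge1$. For $y>1$, monotonicity gives
\[
g(y)\log2\le\int_y^{2y}g(t)\frac{dt}t\le\int_1^\infty g(t)1_{\{t<2y\}}\frac{dt}t .
\]
Therefore
\[
\E[g(Y)]\le H(1)+\frac M{\log2}\int_1^\infty\frac{g(t)}{F(Ct)}\frac{dt}t ,
\]
which proves $\G$-boundedness.

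Conversely, choose $t_0\ge1$ with $F(t_0)\ge2\vee2F(0)$. For $t\ge t_0$ and $s\ge1$, convexity gives $F(st)\ge sF(t)/2$, so that
\[
\int_t^\infty\frac{du}{uF(u)}\le\frac2{F(t)}\le1 .
\]
Thus the measures $\nu_R(du)=1_{[t_0,R]}(u)\,du/(uF(u))$, $R>t_0$, have mass at most $1$, and the family $\{X_{\nu_R}\}$ satisfies $(\mathrm T_F)$. By hypothesis it is $\G$-bounded, with a constant $c$ that we may take smaller than $1/t_0$. Letting $R\to\infty$ and changing variables, we obtain
\[
\sup_{g\in\G}\int_1^\infty\frac{g(t)}{F(t/c)}\frac{dt}t\le\sup_{g\in\G}\int_{t_0}^\infty\frac{g(cu)}{F(u)}\frac{du}u<\infty .
\]

\medskip\noindent\textbf{Part (4).}
If $\E[g(c|X|)]\le M$ for all $g\in\G$, then Fatou's lemma gives the same bound for every $K\in\cco\G$. So the condition $F\preceq K$ is sufficient.

Suppose now that $\G$-boundedness implies $(\mathrm M_F)$. Apply this to the family of all $X_\nu$ for which $\nu$ is finitely supported, has mass at most $1$, and satisfies $\int g\,d\nu\le1$ for every $g\in\G$. We obtain $c,M>0$ such that $f(t)=F(ct)/M$ satisfies $\int f\,d\nu\le1$ for all such $\nu$.

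Fix a nonempty finite set $S\subset(0,\infty)$, and consider the convex set
\[
V=\{v\in\R^S:\ v\le1+K\text{ on }S\text{ for some }K\in\co\G\}.
\]
We claim that $f|_S$ lies in the closure of $V$. Otherwise, the separation theorem gives $\nu\in\R^S$ with
\[
\langle\nu,f\rangle>\sigma:=\sup_{v\in V}\langle\nu,v\rangle .
\]
Decreasing a coordinate keeps a vector in $V$, so $\nu\ge0$. Since $\nu\ne0$ and $1\in V$, we have $\sigma>0$, and we may normalize $\sigma=1$. Then $\nu$ is a measure on $S$ of mass at most $1$, with $\int g\,d\nu\le1$ for all $g\in\G$ and $\int f\,d\nu>1$. This contradiction proves the claim. In particular, there is $K_S\in\co\G$ with $f\le2+K_S$ on $S$.

Let $S$ increase along a sequence to the set of positive rationals. The functions $K_S$ are nondecreasing and bounded by $H$. By Helly's theorem, a subsequence converges pointwise to some $K\in\cco\G$, and $f\le2+K$ on the positive rationals. As $f$ is continuous and $K$ is nondecreasing, approximation from the left extends this inequality to $(0,\infty)$. Finally, $f(t)\to\infty$, so $f\le3K$ for large $t$. Hence $F\preceq K$. \qed

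\end{document}
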